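\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\Ep}{\mathcal E_p}
\newcommand{\PSV}{\mathrm{PSV}_{a,p}}

\begin{document}

\title{\bf\Large Stable Image Reconstruction without Logarithmic Loss\\
via Power-Scale Variation Minimization}
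\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we remove, for every $p\in(0,1)$, the factor $\log(N^2/s)$ from the
error bound of Li, Chen, Ge, Huo, and Yang for the reconstruction of $N\times N$ images
with nearly $s$-sparse gradients by power-scale variation (PSV$_{a,p}$) minimization.
Let $L:=\log(eN^2/s)$ and $\Lambda:=\min\{1/(1-p),L\}$. We prove that:
(i) under their restricted isometry property (RIP) hypotheses, the logarithm can be
replaced by $\Lambda$, and this order is optimal for every decoder;
(ii) their auxiliary gradient measurements are unnecessary under the Haar RIP of order
$C\Lambda^2s$, and this order is also optimal;
(iii) uniformly in $p\in[\frac12,1)$, the number of Gaussian measurements needed by
this minimization has the exact order $s(L+\Lambda^{3/2})$;
(iv) under the Haar RIP of order $Cs$, a sequence of convex quadratic programs of
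polynomial size attains the bound in (i), for all $p$ at once.
\end{abstract}

\noindent{\small 2020 {\it Mathematics Subject Classification.} Primary 94A08; Secondary
90C26, 94A12, 60G15.\\
{\it Key words and phrases.} image reconstruction, power-scale variation, restricted
isometry property, strong Sobolev inequality, Gaussian width.}

\tableofcontents

\section{Introduction}

An image with few edges is determined by far fewer linear measurements than it has
pixels. The standard way to reconstruct it is to minimize the total variation (TV) of
Rudin, Osher, and Fatemi \cite{ROF}. Nonconvex variants of TV often do better in
experiments; see \cite{C07,HCGN22,LCGHY}. Their known error bounds, however, carry
the same logarithmic loss as the bound for TV. We show that a power-type nonconvexity
eliminates this loss, and we determine how much nonconvexity is needed.

\subsection{Image Reconstruction via Compressed Sensing}

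Let $N:=2^n$ and let $s<N^2$ be a positive integer. An image is a matrix
$X=[X_v]\in\R^{N\times N}$. Its gradient $\nabla X$ is the vector of the differences
$X_v-X_u$ over the $2N(N-1)$ edges $uv$ of the pixel grid. We write $\cH$ for the
orthonormal bivariate Haar transform. For a vector $x$ and $p\in(0,1]$, let
$\sigma_s(x)_p$ be the $\ell_p$ quasi-norm of $x$ after its $s$ largest entries in
magnitude have been deleted, and put
$$
\Ep(X):=\frac{\sigma_s(\nabla X)_p}{s^{1/p-1/2}}.
$$

\begin{definition}[\cite{CT05}]
The \emph{restricted isometry constant} $\delta_k(B)$ of a linear operator $B$ is the
least $\delta\ge0$ such that $(1-\delta)\|z\|_2^2\le\|Bz\|_2^2\le(1+\delta)\|z\|_2^2$
for all $z$ with at most $k$ nonzero entries. If $\delta_k(B)<1$, then $B$ has the
\emph{restricted isometry property} (RIP) of order $k$.
\end{definition}

Needell and Ward \cite{NW13} considered data $y=\cM(X)+\xi$ with $\|\xi\|_2\le\epsilon$,
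where, up to the arrangement of the measurements,
\begin{equation}\label{M}
\cM(Z)=\bigl(\cA(\nabla Z),\cB(Z)\bigr)
\end{equation}
and both $\cA$ and $\cB\cH^{-1}$ satisfy RIP conditions of order proportional to $s$.
They proved that the error of the TV minimization is at most
$C\log(N^2/s)[\mathcal E_1(X)+\epsilon]$. They conjectured that neither the logarithm
nor $\cA$ is needed, and they removed both at the price of the RIP of order
$Cs\log^3N$. Related guarantees for Gaussian and Fourier measurements are in
\cite{ADX21,CX15,KW14}, and extensions to nonconvex penalties are in
\cite{AWY,HCGN22,HCGN23}. For images with exactly sparse gradients, and images close
to them, Xu and Fan \cite{XF21} showed that an $\ell_0$-based algorithm needs only
$O(s\log(eN^2/s))$ Gaussian measurements.

\subsection{Motivations}

For $a\in(0,\infty)$ and $p\in(0,1]$, Li, Chen, Ge, Huo, and Yang \cite{LCGHY}
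introduced the (anisotropic) \emph{power-scale variation}
$$
\|Z\|_{\PSV}:=\sum_{uv}\rho(Z_v-Z_u),\qquad\rho(t):=\frac{(a+1)|t|^p}{a+|t|^p},
$$
and the problem
\begin{equation}\label{P}
\min_{Z\in\R^{N\times N}}\|Z\|_{\PSV}\quad\text{subject to}\quad
\|\cM(Z)-y\|_2\le\epsilon .
\end{equation}
In the \emph{isotropic} version, $\rho$ is applied to the Euclidean length of the
vector of the (at most two) forward differences at each pixel. Their main theorem
\cite[Theorem 2.9]{LCGHY} is the following. Let $\cM$ be as in \eqref{M}, with
$\delta_{2s+1}(\cB\cH^{-1})<1$ and with $\delta_{2s}(\cA)$ below an explicit threshold
$\overline\delta$ depending on $a$ and $p$. Choose a sufficiently large $\beta$, in
particular such that $\|X/\beta\|_{\PSV}\le\frac12$, and let $\widehat X/\beta$ solve
\eqref{P} with the data $(y/\beta,\epsilon/\beta)$. Then
\begin{equation}\label{old}
\|X-\widehat X\|_2\le C_0\log\left(\frac{N^2}s\right)
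\left[\max\left\{\frac{\beta^{1-p}\sigma_s(\nabla X)_p^p}{\sqrt s},\Ep(X)\right\}
+\epsilon\right].
\end{equation}

By analogy with sparse vectors, the natural bound is $C[\Ep(X)+\epsilon]$. The
logarithm in \eqref{old} enters through the strong Sobolev inequality of \cite{NW13}.
That inequality uses only $\|\nabla D\|_1$, where $D$ is the error, and this norm
controls $\cH(D)$ in weak $\ell_1$ \cite{CDPX} but not in $\ell_1$. Indeed, a long edge
of low contrast can put the same $\ell_1$ mass on each of many Haar scales. When $p<1$,
such an edge is expensive for the penalty. One may therefore hope that the masses of
the Haar scales decay geometrically, and we prove that they do.

\subsection{Contributions}

From now on, $p\in(0,1)$,
$$
L:=\log\frac{eN^2}s,\qquad\text{and}\qquad\Lambda:=\min\left\{\frac1{1-p},L\right\}.
$$
Our main results are as follows.
\begin{itemize}
\item[(i)] Under the hypotheses of \eqref{old}, the error is at most
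$C^{1/p}\Lambda[\Ep(X)+\epsilon]$, where $C$ depends only on the gaps in the two RIP
conditions (Theorem \ref{t-main}). For fixed $p$, the factor in front is bounded
independently of $N$, $s$, $a$, and $\beta$. No decoder can improve the order $\Lambda$
(Theorem \ref{t-sharp}).
\item[(ii)] The operator $\cA$ can be dropped if $\cB\cH^{-1}$ has the RIP of order
$C\Lambda^2s$, and this order is optimal (Theorems \ref{t-single} and \ref{t-sharp}).
Thus the analogues of both conjectures of Needell and Ward hold for every $p\in(0,1)$.
\item[(iii)] For $p\in[\frac12,1)$, the number of Gaussian measurements needed by
\eqref{P} is $s(L+\Lambda^{3/2})$ up to absolute constants (Theorem \ref{t-gauss}).
As $N^2/s\to\infty$, this has the optimal order $sL$ exactly when
$1-p\gtrsim L^{-2/3}$.
\item[(iv)] Under the RIP of order $Cs$ for $\cB\cH^{-1}$ alone, an algorithm based on
convex quadratic programs reaches the error $C[\Lambda\Ep(X)+\epsilon]$ at a linear
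rate, for all $p$ simultaneously (Theorem \ref{t-alg}).
\end{itemize}
All the upper bounds rest on one interpolation inequality, Proposition \ref{p-key}.
We also replace $\overline\delta$ by the $\ell_p$ threshold of Zhang and Li \cite{ZL19}.
That step is only an adaptation of their argument, combined with the comparison of
penalties due to Gribonval and Nielsen \cite{GN07}.

\subsection{Organization and Notation}

Section \ref{s2} contains the results on \eqref{P} and their proofs. Section \ref{s3}
contains the algorithm and its analysis, and Section \ref{s4} concludes.

Matrices are treated as vectors in all norms and inner products, and $\log$ is the
natural logarithm. For an index set $T$, the vector $x_T$ agrees with $x$ on $T$ and
vanishes on the complement $T^\complement$. We put $P(x):=\sum_i\rho(x_i)$. Unless stated
otherwise, $C$ and $c$ are positive absolute constants, $A\lesssim B$ means $A\le CB$,
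and the anisotropic PSV$_{a,p}$ is meant. Given $X$ and $y=\cM(X)+\xi$ with
$\|\xi\|_2\le\epsilon$, we call $\widehat X$ \emph{admissible} if
$$
\|\cM(\widehat X)-y\|_2\le\epsilon\quad\text{and}\quad
\|\widehat X\|_{\PSV}\le\|X\|_{\PSV}.
$$
Every minimizer of \eqref{P} is admissible, and every admissible $\widehat X$ satisfies
$\|\cM(\widehat X-X)\|_2\le2\epsilon$.

\section{Logarithm-Free Image Reconstruction Using PSV$_{a,p}$ Minimization}\label{s2}

We collect the tools in Subsection \ref{s21}, state the results in Subsection
\ref{s22}, and prove them in Subsection \ref{s23}.

\subsection{Preliminaries}\label{s21}

The function $\rho$ is even and subadditive. On $(0,\infty)$ it is increasing and
concave, while $\rho(t)/t^p$ is decreasing. Hence
\begin{equation}\label{rho}
\min\{1,|x|/t\}^p\le\rho(x)/\rho(t),\qquad x\in\R,\ t>0.
\end{equation}
We also use $\|\nabla Z\|_2\le\sqrt8\|Z\|_2$. Since
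$\log\Lambda\le\Lambda-1\le p/(1-p)$, we have
\begin{equation}\label{Lam}
\Lambda^{1/p}\le e\Lambda.
\end{equation}

For an image $D$ and $0\le i\le n$, let $D^{[i]}$ be the image of side $N/2^i$ whose
entries are $2^{-i}\sum_{v\in R}D_v$, where $R$ runs over the dyadic squares of side
$2^i$. Then $\|D^{[i]}\|_2\le\|D\|_2$. The Haar transform $\cH(D)$ consists of the number
$D^{[n]}$ and of three coefficients for each dyadic square of side $2^{i+1}$,
$0\le i<n$. If $\alpha_{11},\alpha_{12},\alpha_{21},\alpha_{22}$ are the entries of
$D^{[i]}$ in that square, these coefficients are
\begin{equation}\label{haar}
\tfrac12[(\alpha_{11}-\alpha_{21})\pm(\alpha_{12}-\alpha_{22})]\quad\text{and}\quad
\tfrac12[(\alpha_{11}-\alpha_{12})+(\alpha_{21}-\alpha_{22})].
\end{equation}

The first lemma is the standard block decomposition of \cite{CRT06}.

\begin{lemma}\label{l-rip}
If $\delta_{2k}(B)\le\delta<1$, then
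$\sqrt{1-\delta}\,\|z\|_2\le\|Bz\|_2+3\sigma_k(z)_1/\sqrt k$ for any $z$.
\end{lemma}

\begin{proof}
Split the indices into blocks $T_1,T_2,\ldots$ of size $k$ in decreasing order of
$|z_i|$. Then $\Sigma:=\sum_{j\ge3}\|z_{T_j}\|_2\le\sigma_k(z)_1/\sqrt k$. Now combine
$\sqrt{1-\delta}\|z_{T_1\cup T_2}\|_2\le\|Bz\|_2+\sqrt2\,\Sigma$ with
$\|z\|_2\le\|z_{T_1\cup T_2}\|_2+\Sigma$.
\end{proof}

Let $\zeta$ be the positive root of $\frac p2\zeta^{2/p}+\zeta=1-\frac p2$, and let
$$
\delta(p):=\frac{\zeta}{2-p-\zeta}
$$
be the threshold of \cite{ZL19}. Since $\frac23(1-\frac p2)\le\zeta<1-\frac p2$, we
have $\delta(p)\in[\frac12,1)$. The next lemma follows the method of \cite{ZL19}; see
also \cite[Proposition 2.11]{LCGHY}. We include the proof because we need constants
that are uniform in $p$.

\begin{lemma}\label{l-cone}
Let $\eta:=\delta(p)-\delta_{2s}(A)>0$ and $\gamma:=1+\eta/24$. Let $T$ index the $s$
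largest entries of a vector $h$ in magnitude. If
$\|h_{T^\complement}\|_p^p\le\gamma\|h_T\|_p^p$, then $\|h_T\|_2\le16\|Ah\|_2/\eta$.
\end{lemma}

\begin{proof}
Put $x:=h_T$ and $f:=h_{T^\complement}$, and assume that $\|x\|_2=1$. Let
$r:=\|Ah\|_2$, $U:=\|f\|_2^2$, $b:=1-\frac p2$, and $\theta:=(1-p)/b$. Then
$\|f\|_\infty\le s^{-1/2}$ and $\|f\|_p^p\le\gamma s^b$, so $U\le\gamma\le2$.
The numbers $\pi_i:=s^{p/2}|f_i|^p/\gamma$ lie in $[0,1]$ and have sum at most $s$.
Hence $(\pi_i)$ is a convex combination of indicators of sets of size at most $s$;
that is, some random set of size at most $s$ contains each $i$ with probability
$\pi_i$. Let $F_i:=f_i/\pi_i$ on this set and $F_i:=0$ off it. Then $\E F=f$ and, by
H\"older's inequality and $b(1-\theta)=\frac p2$,
\begin{equation}\label{Pi}
\Pi:=\E\|F\|_2^2=\gamma s^{-p/2}\sum_i|f_i|^{2-p}
\le\gamma s^{-p/2}(\gamma s^b)^{1-\theta}U^\theta\le\gamma^2U^\theta
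\le U^\theta+\frac\eta4 .
\end{equation}
Let $z:=x+\zeta F$ and let $z'$ be an independent copy of $z$. Expanding the squares,
we obtain
$$
b^2\,\E\|Az\|_2^2=\E\left\|A\left(\E z-\tfrac p2z\right)\right\|_2^2
+\tfrac{1-p}2\,\E\|A(z-z')\|_2^2 .
$$
Here $\E z-\frac p2z=\zeta h+w$, where $w:=(b-\zeta)x-\frac{p\zeta}2F$ and
$\E w=b(1-\zeta)x-\frac{p\zeta}2h$. Thus the first term on the right equals
$$
\E\|Aw\|_2^2+(1-p)\zeta^2r^2+2b\zeta(1-\zeta)\langle Ah,Ax\rangle
\le\E\|Aw\|_2^2+r^2+r.
$$
The vectors $z$, $w$, and $z-z'$ are $2s$-sparse. With $d:=\delta(p)$, the RIP gives
$$
b^2\eta+b^2(1-d)(1+\zeta^2\Pi)
\le(1+d)\left[(b-\zeta)^2+b^2\zeta^2\Pi-(1-p)\zeta^2U\right]+r^2+r .
$$
Using \eqref{Pi} and the identities $(1-d)b=(1+d)(b-\zeta)$, $2db=(1+d)\zeta$, and
$b-\zeta=\frac p2\zeta^{2/p}$, we find that
$$
\frac{b^2\eta}2\le r^2+r+(1+d)\zeta^2
\left[b\zeta U^\theta-(1-p)U-\frac p2\zeta^{\frac2p-1}\right].
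$$
The bracket is nonpositive by Young's inequality
$\zeta U^\theta\le\theta U+(1-\theta)\zeta^{1/(1-\theta)}$. Therefore
$r^2+r\ge\eta/8$, and so $r\ge\eta/16$.
\end{proof}

The remaining three lemmas are known, and we use them only for Gaussian measurements.
The \emph{Gaussian width} of a compact set $\cW$ is
$w(\cW):=\E\max_{x\in\cW}\langle g,x\rangle$, where $g$ is a standard Gaussian vector.

\begin{lemma}[Gordon \cite{G85,G88}]\label{l-gordon}
Let $\mathbf G$ be a standard Gaussian matrix with $K$ rows. Let $\cK$ be a closed
subset of the unit sphere, $\cW$ a compact subset of the centered ball of radius $R$,
and $t>0$. Each of the inequalities
$$
\min_{x\in\cK}\|\mathbf Gx\|_2\ge\sqrt{K-1}-w(\cK)-t,\qquad
\min_{\|\theta\|_2=1}\max_{x\in\cW}\langle\mathbf Gx,\theta\rangle\ge w(\cW)-R(\sqrt K+t)
$$
holds with probability at least $1-e^{-t^2/2}$.
\end{lemma}

The second inequality is Gordon's min--max comparison with the process
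$\langle g,x\rangle+R\langle g',\theta\rangle$, followed by Gaussian concentration.
Next, for $g\in\R^{M\times M}$, define
$$
\Gamma(g):=\max_{\emptyset\ne A\subset\{1,\ldots,M\}^2}
\frac{|\sum_{v\in A}g_v|}{|\partial A|},
$$
where $\partial A$ is the set of edges of $\mathbb Z^2$ with exactly one endpoint in $A$.
Since $|\partial A|\ge4\sqrt{|A|}$, the function $\Gamma$ is $\frac14$-Lipschitz. Since
$|\partial A|$ is additive over connected components, the maximum is attained on a
connected set. Hence the following lemma is contained in Ding and Wirth
\cite[Theorem 1.6, Proposition 2.2, and (11)]{DW}, who trace it back to Leighton and
Shor \cite{LS89} and to Talagrand.

\begin{lemma}\label{l-DW}
If $M\ge2$ and $g\in\R^{M\times M}$ is standard Gaussian, then
$c(\log M)^{3/4}\le\E\Gamma(g)\le C(\log M)^{3/4}$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.4]{FPRU}}]\label{l-FPRU}
Let $K<d$, $k<d/2$, and $A\in\R^{K\times d}$. If every $2k$-sparse $x$ minimizes
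$\|z\|_p$ subject to $Az=Ax$, then $K\ge\frac{pk}{\log9}\log\frac d{4k}$.
\end{lemma}

\subsection{Stable Image Reconstruction and Its Optimality}\label{s22}

We begin in the gradient domain. It is essential for what follows that the error is
measured in $\ell_p$ and not in $\ell_1$.

\begin{theorem}\label{t-grad}
Let $\cM$ be as in \eqref{M}, with $\cB$ arbitrary and
$\eta:=\delta(p)-\delta_{2s}(\cA)>0$. Assume that
\begin{equation}\label{cond}
\sigma_s(\nabla X)_p^p\le\frac{\eta as}{288}\qquad\text{or}\qquad
\|X\|_{\PSV}\le\frac{a+1}2 .
\end{equation}
Then any admissible $\widehat X$ satisfies
$$
\frac{\|\nabla X-\nabla\widehat X\|_p}{s^{1/p-1/2}}
\le\left(\frac{432}\eta\right)^{1/p}[\Ep(X)+\epsilon].
$$
\end{theorem}

The passage to the image domain uses a strong Sobolev inequality without a logarithm.

\begin{theorem}\label{t-sob}
If $\delta_{2s}(\cB\cH^{-1})\le\delta<1$, then, for any image $D$,
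$$
\|D\|_2\le e\Lambda\left(\frac{2016}{1-\delta}\right)^{1/p}
\frac{\|\nabla D\|_p}{s^{1/p-1/2}}+\frac{4\|\cB(D)\|_2}{\sqrt{1-\delta}} .
$$
\end{theorem}

Together, these two theorems give the main result.

\begin{theorem}\label{t-main}
Let $p\in(0,1)$ and $a\in(0,\infty)$. Let $\cM$ be as in \eqref{M}, with
$\eta:=\delta(p)-\delta_{2s}(\cA)>0$ and $\delta_{2s}(\cB\cH^{-1})\le\delta<1$. Let $X$
satisfy \eqref{cond}, and let $y=\cM(X)+\xi$ with $\|\xi\|_2\le\epsilon$. Then any
admissible $\widehat X$, and in particular any minimizer of \eqref{P}, satisfies
\begin{equation}\label{new}
\|X-\widehat X\|_2\le\left[\frac C{\eta(1-\delta)}\right]^{1/p}
\min\left\{\frac1{1-p},\log\frac{eN^2}s\right\}
\left[\frac{\sigma_s(\nabla X)_p}{s^{1/p-1/2}}+\epsilon\right].
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] Theorem \ref{t-main} applies whenever \eqref{old} does and $p<1$. Indeed,
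$\overline\delta=\mu/(2-p-\mu)$, where
$\frac p2\frac{a+1}a\mu^{2/p}+\mu=1-\frac p2$; thus $\mu<\zeta$ and
$\overline\delta<\delta(p)$. Moreover, $X/\beta$ satisfies the second condition in
\eqref{cond}, and \eqref{new} is homogeneous.
\item[(ii)] Under the first condition in \eqref{cond}, no normalization is needed. This
condition does not restrict the $s$ largest jumps, which may lie in the range where
$\rho$ saturates. If $\nabla X$ is $s$-sparse, it holds for every $a$.
\end{enumerate}
\end{remark}

Next, we remove the gradient measurements. Let $C_*:=5\cdot10^5$.

\begin{theorem}\label{t-single}
Let $\cM=\cB$, where $\delta_{2k}(\cB\cH^{-1})\le\delta<1$ for some integer
$k\ge C_*\Lambda^2s/(1-\delta)$. If $\sigma_s(\nabla X)_p^p\le as$, then, for both the
anisotropic and the isotropic versions, any admissible $\widehat X$ satisfies
$$
\|X-\widehat X\|_2\le\max\left\{\Ep(X),\frac{4\epsilon}{\sqrt{1-\delta}}\right\}.
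$$
\end{theorem}

The factor $\Lambda$ in Theorem \ref{t-main} and the order $\Lambda^2s$ in Theorem
\ref{t-single} are optimal. To see this, take $\delta=\frac14$ below, so that
$\eta\ge\frac14$.

\begin{theorem}\label{t-sharp}
Let $\delta\in(0,1)$ and $\Lambda\ge1000/\delta$.
\begin{enumerate}
\item[\rm(i)] There exist $\cM$ as in \eqref{M}, with $\delta_{2s}(\cA)\le\delta$ and
$\delta_{2s+1}(\cB\cH^{-1})\le\delta$, and an image $X$ such that $\cM(X)=0$ and
$\|X\|_2\ge\frac{\delta\Lambda}{1000}\Ep(X)>0$. Consequently, for any $t>0$, every
decoder has error at least $\frac{\delta\Lambda}{1000}\Ep(tX)$ on one of the images
$\pm tX$.
\item[\rm(ii)] If $s\ge4$ and $k\le(\delta\Lambda/1000)^2s$, then there exists
$\cM=\cB$ with $\delta_k(\cB\cH^{-1})\le\delta$ for which exact recovery fails.
\end{enumerate}
\end{theorem}

Here and below, \emph{exact recovery fails} means that, for every $a\in(0,\infty)$, some
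image $X$ with an $s$-sparse gradient is not a minimizer of \eqref{P} with $y=\cM(X)$
and $\epsilon=0$. Finally, Gaussian operators behave better than the worst RIP
operators.

\begin{theorem}\label{t-gauss}
There exist absolute constants $C,c>0$ with the following properties. Let
$\cM:\R^{N\times N}\to\R^K$ have independent $\mathcal N(0,1/K)$ entries.
\begin{enumerate}
\item[\rm(i)] Let $K\ge Cs(L+\Lambda^{3/2})$. With probability at least $1-e^{-K/128}$,
the bound
$$
\|X-\widehat X\|_2\le\max\{\Ep(X),4\epsilon\}
$$
holds for all $a$, all $X$ with $\sigma_s(\nabla X)_p^p\le as$, all noise vectors, and
all admissible $\widehat X$, in both versions of {\rm PSV}$_{a,p}$.
\item[\rm(ii)] Let $p\in[\frac12,1)$, $8\le s\le cN^2$, and
$K\le cs(L+\Lambda^{3/2})$. With probability at least $1-2e^{-K/2}$, exact recovery
fails.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] For fixed $p$, the order $sL$ is optimal among all linear measurements and
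all decoders. If the noiseless error is always at most $C_0\Ep(X)$, then
$\|X\|_2\le C_04^{1/p}s^{1/2-1/p}\|X\|_p$ on $\ker\cM$. For $K<N^2$,
\cite[Theorem 1.1]{FPRU} gives a nonzero $X\in\ker\cM$ with
$\|X\|_2\ge c_p\min\{1,\log(eN^2/K)/K\}^{1/p-1/2}\|X\|_p$. Hence $K\ge c'sL$ for
$s\ge s_0$, where $c'$ and $s_0$ depend only on $p$ and $C_0$.
\item[(ii)] All the results above hold for the TV$_p$ minimization, that is, for
$a=\infty$ and $\rho(t)=|t|^p$. The proofs are the same, and the conditions involving
$a$ are then void.
\end{enumerate}
\end{remark}

\subsection{Proofs of Theorems \ref{t-grad}--\ref{t-main} and
\ref{t-single}--\ref{t-gauss}}\label{s23}

Let $J:=\lceil\log_4(N^2/s)\rceil$, so that $1\le J\le\min\{n,L\}$ and $N^2/4^J\le s$.
Define
$$
\Phi(x):=\sum_{i=0}^{J-1}\min\{x,2^{-i/2}\},\qquad x\ge0.
$$
This function is nondecreasing, concave, and subadditive, and it does not depend on
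$p$. By concavity, $1-2^{-(1-p)/2}\ge(1-p)(1-2^{-1/2})$, and so
\begin{equation}\label{geo}
\sum_{i=0}^{J-1}2^{-i(1-p)/2}\le4\Lambda .
\end{equation}
Moreover,
\begin{equation}\label{minp}
\min\{x,2^{-i/2}\}\le2^{-i(1-p)/2}\min\{1,x\}^p,
\qquad\text{and hence}\qquad\Phi(x)\le4\min\{1,\Lambda x^p\}.
\end{equation}

The following proposition is the key step. Its proof combines translation estimates
with a truncation, as does Ledoux's proof of the improved Sobolev inequalities
\cite{L03}. Here the differences are truncated, at a level that depends on the scale.

\begin{proposition}\label{p-key}
For any image $D$, any $0\le i<n$, and any $\lambda,t>0$,
\begin{equation}\label{key1}
\|\nabla D^{[i]}\|_1\le\sum_{uv}\min\{|D_v-D_u|,\lambda\}+\frac{2\|D\|_2^2}{2^i\lambda}
\end{equation}
and
\begin{equation}\label{key2}
\sigma_s(\cH(D))_1\le\sum_{i=0}^{J-1}\|\nabla D^{[i]}\|_1
\le t\sum_{uv}\Phi\left(\frac{|D_v-D_u|}t\right)+\frac{7\|D\|_2^2}t .
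\end{equation}
\end{proposition}

\begin{proof}
For $z\in\R^N$, let $\omega_i(z):=2^{-i}\sum_{j=1}^{N-2^i}|z_{j+2^i}-z_j|$. By a
\emph{line} we mean a row or a column of the grid. Adjacent dyadic squares of side
$2^i$ are translates of each other by $2^i$ pixels. Therefore
\begin{equation}\label{lines}
\|\nabla D^{[i]}\|_1\le\sum_{\text{lines }l}\omega_i(D|_l).
\end{equation}
Apply the inequality $|x|\le\min\{|x|,\lambda\}+x^2/(4\lambda)$ to each difference
$z_{j+2^i}-z_j$. The function $\min\{|\cdot|,\lambda\}$ is subadditive, each unit step
lies in at most $2^i$ of the intervals $[j,j+2^i]$, and
$\sum_j|z_{j+2^i}-z_j|^2\le4\|z\|_2^2$. Thus
\begin{equation}\label{line}
\omega_i(z)\le\sum_{j=1}^{N-1}\min\{|z_{j+1}-z_j|,\lambda\}+\frac{\|z\|_2^2}{2^i\lambda}.
\end{equation}
Each edge lies in one line and each pixel in two, so \eqref{key1} follows.

By \eqref{haar}, the Haar coefficients of the squares of side $2^{i+1}$ have total
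$\ell_1$ norm at most $\|\nabla D^{[i]}\|_1$. The scales $i<J$ account for all but
$N^2/4^J\le s$ coefficients. This proves the first inequality in \eqref{key2}. For the
second, take $\lambda=t2^{-i/2}$ in \eqref{key1}, sum over $i<J$, and use
$2\sum_{i\ge0}2^{-i/2}<7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-grad}]
Let $g:=\nabla(\widehat X-X)$ and $\sigma:=\sigma_s(\nabla X)_p$, so that
$\|\cA(g)\|_2\le2\epsilon$. Let $S$ and $T$ index the $s$ largest entries of $\nabla X$
and of $g$, respectively. From $P(\nabla X+g)\le P(\nabla X)$ and the subadditivity of
$\rho$, we get $P(g_{S^\complement})\le P(g_S)+2P((\nabla X)_{S^\complement})$. Hence
\begin{equation}\label{cone}
P(g_{T^\complement})-P(g_T)\le2\,\frac{a+1}a\,\sigma^p .
\end{equation}
Let $\gamma:=1+\eta/24$. If $\|g_{T^\complement}\|_p^p\le\gamma\|g_T\|_p^p$, then Lemma
\ref{l-cone} gives $\|g\|_p^p\le3s^{1-p/2}(32\epsilon/\eta)^p$, which suffices.

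Otherwise, $\tau:=\min_{i\in T}|g_i|>0$. Since $\rho(t)/t^p$ is decreasing,
$$
P(g_{T^\complement})-P(g_T)\ge\frac{a+1}{a+\tau^p}
\left(\|g_{T^\complement}\|_p^p-\|g_T\|_p^p\right)
\ge\frac{a+1}{a+\tau^p}\,\frac{\gamma-1}{\gamma+1}\|g\|_p^p .
$$
Together with \eqref{cone}, this yields
$$
\|g\|_p^p\le\frac{144}\eta\left(1+\frac{\tau^p}a\right)\sigma^p .
$$
Under the first condition in \eqref{cond}, the term containing $\tau^p$ is at most
$s\tau^p/2\le\|g\|_p^p/2$, and so $\|g\|_p^p\le288\sigma^p/\eta$. Under the second,
every entry $x$ of $\nabla X$ or of $\nabla\widehat X$ satisfies $\rho(x)\le(a+1)/2$,
that is, $|x|^p\le a$. Then $\tau^p\le2a$ and $\|g\|_p^p\le432\sigma^p/\eta$. This
finishes the proof.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{t-sob} and \ref{t-main}]
Let $\kappa:=\sqrt{1-\delta}$. We may assume that $\|\cB(D)\|_2<\kappa\|D\|_2/4$.
Lemma \ref{l-rip}, \eqref{key2}, and \eqref{minp} give, for any $t>0$,
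$$
\frac34\kappa\|D\|_2\le\frac{12\Lambda t^{1-p}\|\nabla D\|_p^p}{\sqrt s}
+\frac{21\|D\|_2^2}{t\sqrt s}.
$$
For $t:=42\|D\|_2/(\kappa\sqrt s)$, the last term equals $\kappa\|D\|_2/2$. Hence
$$
\|D\|_2^p\le2016\,\Lambda\kappa^{-2}s^{p/2-1}\|\nabla D\|_p^p ,
$$
and Theorem \ref{t-sob} follows from \eqref{Lam}. To obtain Theorem \ref{t-main}, apply
it to $D:=\widehat X-X$ and use Theorem \ref{t-grad} and $\|\cB(D)\|_2\le2\epsilon$.
\end{proof}

Without $\cA$, we work with the compact set
$$
\cK:=\left\{D:\ \|D\|_2=1,\ \sum_{uv}\min\left\{1,\sqrt s\,|D_v-D_u|\right\}^p\le20s\right\}.
$$
By \eqref{key1} with $\lambda=2^{-i/2}/\sqrt s$ and by \eqref{minp},
\begin{equation}\label{decay}
\|\nabla D^{[i]}\|_1\le22\sqrt s\,2^{-i(1-p)/2},\qquad D\in\cK,\ 0\le i<n.
\end{equation}

\begin{lemma}\label{l-K}
Let $\sigma_s(\nabla X)_p^p\le as$, and let $\|X+D\|_{\PSV}\le\|X\|_{\PSV}$ in either
version. If $\|D\|_2>\Ep(X)$, then $D/\|D\|_2\in\cK$.
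\end{lemma}

\begin{proof}
Let $\sigma:=\sigma_s(\nabla X)_p$ and $t:=\|D\|_2/\sqrt s$. Then $t^p>\sigma^p/s$.
Since $\sigma^p/s\le a$, this implies $\frac{a+1}a\sigma^p\le2s\rho(t)$. In either
version, $\|Z\|_{\PSV}=\sum_I\rho(\|(\nabla Z)_I\|_2)$, where the sets $I$ partition
the edges and have at most two elements each. Let $\mathcal S$ be a family of at most
$s$ of these sets that covers the $s$ largest entries of $\nabla X$. By subadditivity,
$$
\|D\|_{\PSV}\le2\sum_{I\in\mathcal S}\rho(\|(\nabla D)_I\|_2)
+2\sum_{I\notin\mathcal S}\rho(\|(\nabla X)_I\|_2).
$$
The last sum is at most $\frac{a+1}a\sigma^p$. Since
$\sum_{I\in\mathcal S}\|(\nabla D)_I\|_2\le\sqrt8\,st$, concavity bounds the first sum
by $s\rho(\sqrt8\,t)\le3s\rho(t)$. Thus $P(\nabla D)\le2\|D\|_{\PSV}\le20s\rho(t)$, and
\eqref{rho} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-single}]
Let $D\in\cK$. By \eqref{key2}, \eqref{decay}, and \eqref{geo}, we have
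$\sigma_k(\cH(D))_1\le88\Lambda\sqrt s$. Since $C_*\ge528^2$, Lemma \ref{l-rip} gives
$\|\cB(D)\|_2\ge\sqrt{1-\delta}/2$. The conclusion now follows from Lemma \ref{l-K} and
$\|\cB(\widehat X-X)\|_2\le2\epsilon$.
\end{proof}

We turn to the lower bounds and begin with three observations. First, since
$\rho(tx)/t^p\to\frac{a+1}a|x|^p$ as $t\to0^+$, exact recovery fails as soon as there
exist images $X_0$ and $W$ such that
\begin{equation}\label{fail}
\nabla X_0\text{ is $s$-sparse},\qquad\cM(W)=\cM(X_0),\qquad
\|\nabla W\|_p<\|\nabla X_0\|_p .
\end{equation}
Second, let $\Omega$ be the set of pixels whose two coordinates are even and less than
$N$. If $Z$ is supported on $\ell$ pixels of $\Omega$, then $\nabla Z$ is
$4\ell$-sparse and $\|\nabla Z\|_p^p=4\|Z\|_p^p$. Third, if $\Lambda\ge8$, let $b$ be
the largest even integer not exceeding $\Lambda/2$, and let $M:=2^b$. Then
\begin{equation}\label{bM}
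b\ge\max\left\{4,\frac\Lambda4\right\},\qquad p\ge\frac78,\qquad M^{1-p}\le\sqrt2,\qquad
M^2\le2^L\le\frac{N^2}{2s}.
\end{equation}
In particular, we can fix disjoint dyadic squares $Q_1,\ldots,Q_{2s}$ of side $M$.

\begin{proof}[Proof of Theorem \ref{t-sharp}]
Suppose that a vector $d\ne0$ satisfies
\begin{equation}\label{flat}
\sqrt k\,\|d\|_2\le\frac\delta3\|d\|_1 .
\end{equation}
Then $Bz:=z-\langle\operatorname{sgn}d,z\rangle d/\|d\|_1$ annihilates $d$, and
$\|Bz-z\|_2\le\frac\delta3\|z\|_2$ for any $k$-sparse $z$. Hence $\delta_k(B)\le\delta$.

Let $W$ be the indicator of the union of the first $(M-1)/3$ rows of each of
$Q_1,\ldots,Q_s$. Then $\|W\|_2\le\sqrt sM$. The nonzero entries of $\nabla W$ are
$\pm1$, and their number lies between $sM$ and $4sM$. Since
$(M-1)/3=\sum_{i<b/2}4^i$, its residue $r_j$ modulo $2^j$ lies in
$[2^j/4,3\cdot2^j/4]$ for $1\le j\le b$. In each of the $s$ squares, the lower side of
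the rectangle cuts $M/2^j$ dyadic squares of side $2^j$, and each of these has a Haar
coefficient of magnitude $\min\{r_j,2^j-r_j\}\ge2^j/4$. Therefore
\begin{equation}\label{mass}
\|\cH(W+Z)\|_1\ge\frac{sMb}4\quad
\text{whenever $Z$ is constant on each of }Q_1,\ldots,Q_s .
\end{equation}

To prove (i), note that $b\ge250/\delta$. We can therefore add a constant to $W$ to
obtain an image $X$ with $\|X\|_2=\delta\sqrt sMb/21$. By \eqref{mass}, the vector
$\cH(X)$ satisfies \eqref{flat} with $k=3s$. The vector $\nabla X=\nabla W$ satisfies
\eqref{flat} with $k=2s$, because $\|\nabla W\|_1\ge\sqrt{sM}\|\nabla W\|_2$ and
$M\ge b^2\ge18/\delta^2$. This gives $\cA$ and $\cB$ with $\cM(X)=0$. By \eqref{bM},
$$
0<\Ep(X)\le\sqrt s\,(4M)^{1/p}\le\sqrt sM(4\sqrt2)^{8/7}\le8\sqrt sM ,
$$
and so $\|X\|_2\ge\delta\Lambda\Ep(X)/672$. The last assertion of (i) holds because
$\pm tX$ have the same measurements.

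To prove (ii), let $\ell:=\lfloor s/4\rfloor$, so that $4\ell>s/2$. Let $X_0$ equal
$16M$ at one pixel of $\Omega$ in each of $Q_{s+1},\ldots,Q_{s+\ell}$, and $0$
elsewhere. By \eqref{bM}, $(16M)^p\ge8M$, and hence
$\|\nabla X_0\|_p^p>4sM\ge\|\nabla W\|_p^p$. Moreover, $\|W-X_0\|_2\le9\sqrt sM$. By
\eqref{mass} and $\sqrt k\le\delta b\sqrt s/250$, the vector $\cH(W-X_0)$ satisfies
\eqref{flat}. Thus \eqref{fail} holds for some $\cB$ with
$\delta_k(\cB\cH^{-1})\le\delta$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-gauss}]
(i) We claim that
\begin{equation}\label{width}
w(\cK)\lesssim\sqrt s\left(\sqrt L+\Lambda^{3/4}\right).
\end{equation}
Given this, Lemma \ref{l-gordon} with $\mathbf G=\sqrt K\cM$ and $t=\sqrt K/8$ shows
that $\|\cM(D)\|_2\ge\frac12$ on $\cK$ with the stated probability. Then (i) follows
from Lemma \ref{l-K}.

We first show that, for any $g,z\in\R^{m\times m}$,
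\begin{equation}\label{dual}
|\langle g,z-\overline z\rangle|\le7\,\Gamma(g)\|\nabla z\|_1,
\end{equation}
where $\overline z$ is the mean of $z$. Assume that $\overline z=0$. Integrating over
the level sets of the positive and negative parts of $z$ gives
$|\langle g,z\rangle|\le\Gamma(g)(\|\nabla z\|_1+\Sigma)$, where $\Sigma$ is the sum,
over the $2m$ lines, of $|z|$ at both ends of the line. At either end, $|z|$ is at most
the mean of $|z|$ on the line plus the variation of $z$ on the line. Hence
$\Sigma\le4\|z\|_1/m+2\|\nabla z\|_1$. Joining any two pixels along a row and then a
column and averaging, we get $\|z\|_1\le m\|\nabla z\|_1$. This proves \eqref{dual}.

Now we group the scales. Let $i_q:=\min\{q\lceil\Lambda\rceil,J\}$, and let $q$ run
over the nonnegative integers with $i_q<J$. If such a $q$ is positive, then
$\Lambda<J\le L$, so $\Lambda=1/(1-p)$ and $i_q(1-p)\ge q$. Thus, by \eqref{decay},
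\begin{equation}\label{window}
\|\nabla D^{[i_q]}\|_1\le22\sqrt s\,2^{-q/2},\qquad D\in\cK .
\end{equation}
Let $G$ be a standard Gaussian image. Each $G^{[i]}$ is again standard Gaussian, and
$$
\langle G,D\rangle=\langle G^{[J]},D^{[J]}\rangle+\sum_q\Delta_q(D),\qquad
\Delta_q(D):=\langle G^{[i_q]},D^{[i_q]}\rangle-\langle G^{[i_{q+1}]},D^{[i_{q+1}]}\rangle .
$$
The first term contributes at most $\E\|G^{[J]}\|_2\le\sqrt s$ to $w(\cK)$. Fix $q$, let
$m:=2^{i_{q+1}-i_q}$, and cut $G^{[i_q]}$ and $D^{[i_q]}$ into $m\times m$ blocks $g_R$
and $z_R$. Then $\Delta_q(D)=\sum_R\langle g_R,z_R-\overline z_R\rangle$ and
$\sum_R\|z_R-\overline z_R\|_2^2\le1$. Put $\lambda_q:=\E\Gamma(g_R)+\sqrt{L+q}$. We use
\eqref{dual} and \eqref{window} on the blocks with $\Gamma(g_R)\le\lambda_q$, and the
Cauchy--Schwarz inequality on the others. This gives
$$
\max_{D\in\cK}\Delta_q(D)\le154\,\lambda_q\sqrt s\,2^{-q/2}
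+\left(\sum_R\|g_R\|_2^2\,\mathbf 1_{\{\Gamma(g_R)>\lambda_q\}}\right)^{1/2}.
$$
By Gaussian concentration, $\mathbb P(\Gamma(g_R)>\lambda_q)\le e^{-8(L+q)}$. Also,
$\E\|g_R\|_2^4\le3m^4$, and there are at most $N^2/m^2$ blocks. Hence the last term has
expectation at most $(2N^2e^{-4(L+q)})^{1/2}\le\sqrt s\,e^{-2q}$. Finally,
$\log m\le2\Lambda$, so Lemma \ref{l-DW} gives
$\lambda_q\lesssim\Lambda^{3/4}+\sqrt{L+q}$. Summing over $q$ proves \eqref{width}.

(ii) Restrict $\cM$ to the images supported on $\Omega$, and apply Lemma \ref{l-FPRU}
with $d=|\Omega|\ge N^2/16$ and $k=\lfloor s/8\rfloor\ge s/16$. If $c$ is small, then
$k<d/2$ and $\log(d/(4k))\ge L/2$; also $sL\le N^2$. Thus, for a small absolute constant
$c_1$, \eqref{fail} holds for every operator with $K\le c_1sL$. This settles the case
$\Lambda<8$. It remains to treat the case where $\Lambda\ge8$ and
$K\le c_2s\Lambda^{3/2}$, with a small absolute constant $c_2$.

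Let $M$ and $Q_j$ be as in \eqref{bM}, and let $\ell:=\lfloor s/4\rfloor$. Let $\cW$ be
the compact convex set of all sums $W=\sum_{j=1}^\ell W_j$ with
$$
W_j\in\operatorname{conv}\left\{\pm\mathbf 1_A/|\partial A|:\ \emptyset\ne A\subset Q_j\right\}.
$$
Then $\|W\|_2\le\sqrt\ell/4$ on $\cW$, and $w(\cW)\gtrsim\ell\Lambda^{3/4}$ by Lemma
\ref{l-DW}. Each $\nabla W_j$ has $\ell_1$ norm at most $1$ and at most $4M^2$ nonzero
entries. By H\"older's inequality and \eqref{bM},
$$
\|\nabla W\|_p^p\le\ell(4M^2)^{1-p}<4\ell,\qquad W\in\cW .
$$
Let $X_0$ be the indicator of $\ell$ fixed pixels of $\Omega$, so that
$\|\nabla X_0\|_p^p=4\ell$, and let $\mathbf G:=\sqrt K\cM$. By Gaussian concentration
and Lemma \ref{l-gordon}, with probability at least $1-2e^{-K/2}$,
$$
\|\mathbf GX_0\|_2\le2\sqrt{K\ell}\quad\text{and}\quad
\min_{\|\theta\|_2=1}\max_{W\in\cW}\langle\mathbf GW,\theta\rangle
\ge w(\cW)-\frac{\sqrt{K\ell}}2\ge2\sqrt{K\ell},
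$$
where the last step holds if $c_2$ is small. On this event, the convex set
$\mathbf G\cW$ contains the centered ball of radius $2\sqrt{K\ell}$, and hence it
contains $\mathbf GX_0$. This gives \eqref{fail} and completes the proof.
\end{proof}

\section{Algorithm}\label{s3}

The problem \eqref{P} is nonconvex. For the algorithm of \cite{LCGHY}, the convergence
result there concerns stationary points of an inner subproblem. In this section, we
give a different decoder with a global guarantee. It does not solve \eqref{P}, but it
attains an error bound of the form \eqref{new} by convex programming.

\subsection{A Lifted Trust-Region Algorithm}

We use the linear programming relaxation of metric labeling from \cite{CKNZ}. A
geometric decrease of a scale parameter was used for gradient-sparse signals in
\cite{XF21}.

\begin{definition}
A \emph{relaxed image} $\mu$ consists of finitely supported probability measures
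$\mu_v$ on $\R$, one for each pixel, and $\mu_{uv}$ on $\R^2$, one for each edge, such
that $\mu_{uv}$ has the marginals $\mu_u$ and $\mu_v$. Its \emph{barycenter} is the
image with the entries $\int z\,d\mu_v(z)$.
\end{definition}

For an image $Y$ and $r>0$, let $\mathcal C(Y,r)$ be the set of the barycenters of all
relaxed images such that
\begin{gather}
\operatorname{supp}\mu_v\subset\left\{z\in\tfrac rN\mathbb Z:\ |z-Y_v|\le2r\right\}
\quad\text{for any }v,\label{c1}\\
\sum_v\int(z-Y_v)^2\,d\mu_v\le2r^2,\qquad
\sum_{uv}\int\Phi\left(\frac{\sqrt s\,|z-z'|}r\right)d\mu_{uv}(z,z')\le8s.\label{c2}
\end{gather}
By \eqref{c1}, each pixel has at most $4N+1$ labels, and all the constraints are linear
in $\mu$. Minimizing $\|\cB(Z)-y\|_2^2$ over $\mathcal C(Y,r)$ is therefore a convex
quadratic program with $O(N^4)$ variables and constraints.

\begin{algo}\label{alg}
\textbf{Input:} $\cB$, $y$, $s$, and $R>0$. \textbf{Initialize:} $Y^0:=0$.
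\textbf{For} $m=0,1,2,\ldots$, put $r_m:=2^{-m}R$ and choose
$$
Y^{m+1}\in\mathop{\arg\min}_{Z\in\mathcal C(Y^m,r_m)}\|\cB(Z)-y\|_2 .
$$
If $\mathcal C(Y^m,r_m)$ is empty, put $Y^{m+1}:=Y^m$.
\end{algo}

The algorithm uses none of $p$, $a$, and $\epsilon$.

\subsection{Convergence of the Algorithm}

\begin{theorem}\label{t-alg}
Let $\delta_{2k}(\cB\cH^{-1})\le\delta<1$ for some integer $k\ge C_*s/(1-\delta)$. Let
$\|X\|_2\le R$ and $y=\cB(X)+\xi$ with $\|\xi\|_2\le\epsilon$. Then the iterates of
Algorithm \ref{alg} satisfy, for any $m\ge0$ and any $p\in(0,1)$,
$$
\|X-Y^m\|_2\le\max\left\{2^{-m}R,\ 11\Lambda\Ep(X),\
\frac{32\epsilon}{\sqrt{1-\delta}}\right\}.
$$
\end{theorem}

With $\delta=\frac12$, the hypothesis holds with high probability for $K\ge CsL$
Gaussian measurements \cite{BDDW}.

\begin{proof}
Fix $p$. Let $\kappa:=\sqrt{1-\delta}$ and
$r_*:=\max\{e\Lambda\Ep(X),8\epsilon/\kappa\}$. Suppose that $r>0$, $r\ge r_*$, and
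$\|X-Y\|_2\le r$, and put $t:=r/\sqrt s$. By \eqref{Lam},
$t^p\ge\Lambda\sigma_s(\nabla X)_p^p/s$. We bound $\Phi$ by $4$ on the $s$ largest
entries of $\nabla X$ and by $4\Lambda x^p$ on the others. This gives
\begin{equation}\label{cost}
\sum_{uv}\Phi(|X_v-X_u|/t)\le8s .
\end{equation}

\emph{Step 1: $X\in\mathcal C(Y,r)$.} Let $h:=r/N$, let $U$ be uniform on $[0,1)$, and
put $z_v:=h\lfloor X_v/h+U\rfloor$. Let $\mu_v$ and $\mu_{uv}$ be the laws of $z_v$ and
$(z_u,z_v)$. Since $\E z_v=X_v$ and $|z_v-X_v|\le h$, the barycenter is $X$, and both
\eqref{c1} and the first inequality in \eqref{c2} hold. The rounding is monotone, so
$\E|z_v-z_u|=|X_v-X_u|$. The second inequality in \eqref{c2} then follows from
Jensen's inequality and \eqref{cost}.

\emph{Step 2: the error is halved.} Let $Z$ minimize $\|\cB(\cdot)-y\|_2$ over
$\mathcal C(Y,r)$, let $\mu$ be a corresponding relaxed image, and put $D:=Z-X$. By
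Step 1, $\|\cB(D)\|_2\le2\epsilon$. Subtracting $X_v$ from the labels at each pixel $v$
turns $\mu$ into a relaxed image $\nu$ with barycenter $D$. Minkowski's inequality,
the subadditivity of $\Phi$, \eqref{c2}, and \eqref{cost} give
$$
\sum_v\int z^2\,d\nu_v\le(1+\sqrt2)^2r^2\le6r^2,\qquad
\sum_{uv}\int\Phi(|z-z'|/t)\,d\nu_{uv}\le16s .
$$
The measures $\nu_{uv}$ need not come from one random image. Along a single line $l$,
however, they are the laws of the consecutive pairs of a Markov chain $z^l\in\R^N$.
Since $\E z^l=D|_l$ and $\omega_i$ is convex, $\omega_i(D|_l)\le\E\omega_i(z^l)$. We
apply \eqref{line} to $z^l$ with $\lambda=t2^{-i/2}$, take expectations, and sum over
$l$ and $i<J$. By \eqref{lines} and the first inequality in \eqref{key2},
$$
\sigma_s(\cH(D))_1\le16st+\frac{42r^2}t=58\sqrt s\,r .
$$
Since $C_*\ge696^2$, Lemma \ref{l-rip} yields
$\kappa\|D\|_2\le2\epsilon+174r\sqrt{s/k}\le\kappa r/2$.

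\emph{Step 3: iteration.} Let $m_0$ be the first index with $r_{m_0}<r_*$, or
$m_0:=\infty$ if $r_*=0$. By induction and Step 2, $\|X-Y^m\|_2\le r_m$ for
$m\le m_0$. For every $m$, Jensen's inequality and \eqref{c2} give
$\|Y^{m+1}-Y^m\|_2\le\sqrt2\,r_m$. Hence, for $m>m_0$,
$$
\|X-Y^m\|_2\le(1+2\sqrt2)r_{m_0}\le4r_* .
$$
As $4e<11$, this completes the proof.
\end{proof}

\section{Conclusions}\label{s4}

For every $p\in(0,1)$, the PSV$_{a,p}$ minimization reconstructs images satisfying
$\sigma_s(\nabla X)_p^p\le as$ with no logarithmic loss and with no auxiliary gradient
measurements, from the optimal number $O_p(s\log(eN^2/s))$ of measurements. As $p\to1$,
the error factor in the two-operator setting, the RIP order for a single operator, and
the number of Gaussian measurements have the exact orders $\Lambda$, $\Lambda^2s$, and
$s(L+\Lambda^{3/2})$, respectively. We do not remove the logarithm at $p=1$, where the
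decay in \eqref{decay} disappears. The numerical constants have not been optimized, and
Algorithm \ref{alg} is a theoretical decoder that we have not tested numerically.

\end{document}
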